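# Behaviour Policy Design from Nested Exact Evaluations: Log-Log Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Behaviour policy optimization lowers the variance of return estimates by evaluating a second moment and reweighting the target policy by its square root. We ask how close this comes to the best behaviour policy, and whether further critics could do better. We study off-policy TD(λ) returns in finite MDPs, with a fixed target policy, exact evaluations and untruncated importance ratios. A *$k$-round* policy sees states only through $k$ nested layers of otherwise arbitrary policy evaluations. Suppose the on-policy variance is within a factor $\kappa$ of optimal at every state. We show that the best factor one round can guarantee is exactly $\kappa/(2\sqrt\kappa-1)$, and that the square-root rule, applied to squared TD errors, attains it. For $k$ rounds the best factor is $\kappa^{2^{-k}}$, up to an absolute constant. Reaching a factor $1+\varepsilon$ takes $\log_2\log_2\kappa+\log_2\log_2(1/\varepsilon)+O(1)$ rounds in the worst case, and no design saves more than two rounds over repeating the rule. None of these bounds depends on the discount factor.

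## 1 Introduction

The policy being evaluated is usually not the best one for collecting data about it. Behaviour policy optimization (BPO), due to Goodall, Hamel-De le Court and Belardinelli (2025), brings this observation to online reinforcement learning. It trains an extra critic for the second moment of the on-policy return and samples actions in proportion to the target probability times the square root of that critic. The rule comes from Liu and Zhang (2024), and is designed to be optimal for one step, assuming that the target policy is followed afterwards.

The guarantees for this rule compare it with on-policy sampling. They do not say how much variance it leaves unremoved, and Goodall et al. list globally optimal behaviour policies as a direction for future work. There are two obvious ways to proceed. One could learn richer critics, such as whole return distributions. One could also evaluate the new behaviour policy and design again. We show that, in the worst case, richer critics give nothing in the first round, while repetition is within two rounds of the best possible scheme.

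**Contributions.** We work in finite MDPs with a fixed target, exact evaluations and no truncation. Let $V_\pi$ and $V_*$ be the on-policy and optimal variances of the TD(λ) return.

- We define $k$-round policies, which may use any number of distributional, off-policy or bootstrapped critics nested $k$ deep. They see states only through these critics.
- We prove a lower bound for every $k$-round policy, even one with memory that is tailored to the MDP (Theorem 2).
- We prove that $k$ repetitions of the one-step design give variance at most $V_\pi^{2^{-k}}V_*^{1-2^{-k}}$, and then converge quadratically (Theorem 1). The two bounds agree exactly for one round, and to within two rounds in general (Corollary 1).
- With two actions, a uniform target and horizon $H$, we show that one round can be exponentially far from optimal, and that a factor 2 takes $\log_2H+O(1)$ rounds in the worst case (Theorem 3).

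The one-step design has to be matched to the estimator. Section 3.3 shows that the rule used in BPO can increase the variance of its TD(λ) return without bound, and gives the matching rule.

## 2 Related Work

**Behaviour policy design.** Hanna et al. (2017) search for behaviour policies by gradient descent. Liu and Zhang (2024) derive the one-step and globally optimal policies for per-decision importance sampling (PDIS). Their extended version (Liu, Chen, Ma and Zhang) gives exact additive formulas for the improvement over on-policy sampling. Liu, Chen and Zhang (2025) add baselines and obtain the optimal policy by a backward recursion with one layer per time step. Our Lemma 1 is a discounted TD(λ) form of these recursions, and we claim no novelty for it. We know of no earlier multiplicative guarantee for the one-step policy against the optimum, or lower bound on the nesting that a design requires.

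**Iterative importance sampling.** Kollman et al. (1999) prove exponential convergence of an adaptive sampler that may change the whole transition kernel. Hartmann et al. (2026) apply policy iteration to second moments of diffusions and prove convergence under conditions on the controls. Policy iteration is a form of Newton's method (Puterman and Brumelle 1979), so local quadratic convergence is expected. Our rate is global and does not depend on the horizon. Bounding a second moment through a Bellman inequality is a standard technique (Dupuis and Wang 2007).

**Limits of model-free methods.** Sun et al. (2019) call an algorithm model-free if it sees states only through a given class of value functions. We borrow this idea and let the class grow with each round. The resulting equivalences on states are a probabilistic analogue of the hierarchy between trace equivalence and bisimulation (Kanellakis and Smolka 1990).

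## 3 Background

### 3.1 Preliminaries

Consider an MDP with finite state and action sets, transition kernel $p$, rewards $R_{t+1}=r(S_t,A_t)$ and discount $\gamma\in(0,1)$. The target policy $\pi$ is stationary and has full support. Its value functions are $v_\pi$ and $q_\pi$. A behaviour policy $\mu$ may depend on the whole history. We write $\rho_t$ for the ratio of the probabilities that $\pi$ and $\mu$ give to $A_t$, and $\rho_{t:t'}=\rho_t\cdots\rho_{t'}$. Inequalities between functions hold at every state.

Fix $\lambda\in(0,1]$, and put $\beta=(\gamma\lambda)^2$ and $\Delta_t=R_{t+1}+\gamma v_\pi(S_{t+1})-v_\pi(S_t)$. The return used by BPO is a form of V-trace (Espeholt et al. 2018). Without truncation it equals

$$G=v_\pi(S_0)+\sum_{t\ge0}(\gamma\lambda)^t\rho_{0:t}\Delta_t .$$

### 3.2 The Variance of Off-policy TD(λ)

Define

$$V_\mu(s)=\sum_{t\ge0}\beta^t\,\mathbb E_\pi\big[\rho_{0:t}\Delta_t^2\mid S_0=s\big],\qquad V_*(s)=\inf_\mu V_\mu(s). \tag{1}$$

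We use $x/0=\infty$ for $x>0$, and $0\cdot\infty=0$. These conventions impose the usual coverage requirement: a policy that omits a path to a nonzero TD error has infinite cost.

Let $b(s,a)=\mathbb E[\Delta_0^2\mid S_0=s,A_0=a]$. For $W\ge0$ and stationary $\mu$, set

$$u_W(s,a)=b(s,a)+\beta\sum_{s'}p(s'|s,a)W(s'),$$

$$T_\mu W(s)=\sum_a\frac{\pi(a|s)^2}{\mu(a|s)}u_W(s,a),\qquad TW(s)=\Big(\sum_a\pi(a|s)\sqrt{u_W(s,a)}\Big)^2 .$$

By Cauchy–Schwarz, $TW\le T_\mu W$. For finite $W$, equality holds for the *greedy* policy $\mu\propto\pi\sqrt{u_W}$. We take this policy to be $\pi$ at states where $u_W$ vanishes.

**Lemma 1.**

*(a) If $V_\mu(s)<\infty$, then under $\mu$, started from $s$, $G$ has mean $v_\pi(s)$ and variance $V_\mu(s)$.*

*(b) For stationary $\mu$ we have $V_\mu=T_\mu V_\mu$. If $W\ge0$ and $T_\mu W\le W$, then $V_\mu\le W$.*

*(c) $V_*$ is finite and $V_*=TV_*$.*

All proofs are in Appendix A.

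### 3.3 One-step Designs

BPO uses $\hat\mu\propto\pi\sqrt{\hat q_\pi}$, where $\hat q_\pi(s,a)$ is the second moment of the on-policy Monte Carlo return. This is the one-step design for PDIS, but not for $G$.

**Example.** A state has two equiprobable actions, which pay $\varepsilon\in(0,1)$ and $1$ and end the episode. Then $\hat\mu=(\varepsilon,1)/(1+\varepsilon)$, and $\Delta_0^2=(1-\varepsilon)^2/4$ for both actions. By (1),

$$\frac{V_{\hat\mu}}{V_\pi}=\frac{(1+\varepsilon)^2}{4\varepsilon},$$

which is unbounded as $\varepsilon\to0$. So Theorem 2 of Goodall et al. does not hold as stated. The proof of its variance Bellman lemma replaces $\rho_t$ by its mean after conditioning on $A_t$, which drops the term $(1-\rho_t)v_\pi(S_t)$.

The one-step design for $G$ is greedy for $V_\pi$. Its critic $u_{V_\pi}$ is the action-value function of $\pi$ with reward $\Delta_t^2$ and discount $\beta$, so it is of the same kind as the one BPO trains. We study the iteration

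$$\mu_0=\pi,\qquad \mu_{k+1}\propto\pi\sqrt{u_{V_{\mu_k}}}. \tag{2}$$

## 4 Rounds of Policy Evaluation

### 4.1 What a Critic Can See

We define equivalence relations $\sim_0,\sim_1,\dots$ on states, with classes $[s]_j$. The *$j$-trace* of a trajectory is the sequence $([S_t]_j,A_t,R_{t+1})_{t\ge0}$.

- $s\sim_0s'$ if $\pi(\cdot|s)=\pi(\cdot|s')$ and $v_\pi(s)=v_\pi(s')$.
- $s\sim_{j+1}s'$ if $s\sim_js'$ and, for every action $a$, the $j$-trace under $\pi$ has the same law from $(s,a)$ as from $(s',a)$.

A behaviour policy is a **$k$-round policy** if its action distribution at time $t$ is a function of $([S_0]_k,A_0,R_1,\dots,[S_t]_k)$. This function may be chosen with full knowledge of the MDP.

Thus $v_\pi$ is free, and each round reveals the conditional law, given $(s,a)$, of every function of future actions, rewards and earlier critics. Evaluating a $j$-round behaviour policy also fits in round $j+1$, because the law of its $j$-trace is obtained from that of $\pi$ by reweighting. So $\hat\mu$ is a one-round policy, as is any rule based only on $\pi$ and on-policy return distributions. The greedy policy for $T^{k-1}0$ is a $k$-round policy. So is $\mu_k$, by induction, since

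$$u_{V_{\mu_j}}(s,a)=\sum_{t\ge0}\beta^t\,\mathbb E_\pi[\rho_{1:t}\Delta_t^2\mid S_0=s,A_0=a]$$

is the mean of a function of the $j$-trace. The definition excludes critics that predict the identity of future states, such as a learned transition model.

For $k\ge1$ and $\kappa\ge1$, let $\mathcal R_k(\kappa)$ be the infimum of all $C\ge1$ with the following property: every finite MDP and target with $V_\pi\le\kappa V_*$ admits a $k$-round policy with $V_\mu\le CV_*$. Our bounds on $\mathcal R_k$ use two increasing maps of $[1,\infty)$,

$$\psi(\kappa)=\frac{\kappa}{2\sqrt\kappa-1},\qquad \phi(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

Superscripts on $\psi$ and $\phi$ denote iterates. The map $\phi$ is a Kantorovich constant. It is also one step of Gauss's arithmetic–geometric mean iteration, written in terms of the squared ratio of the two means.

### 4.2 Main Results

**Theorem 1 (Upper bound).** *In every finite MDP, the policies (2) satisfy*

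$$V_{\mu_k}\le V_\pi^{\,2^{-k}}\,V_*^{\,1-2^{-k}}\qquad(k\ge1).$$

*If $V_\pi\le\kappa V_*$, then also $V_{\mu_k}\le\psi^k(\kappa)V_*$.*

**Theorem 2 (Lower bound).** *For all $\gamma\in(0,1)$, $\lambda\in(0,1]$, $\kappa>1$ and $k\ge1$,*

$$\mathcal R_k(\kappa)\ge\phi^{k-1}(\psi(\kappa)).$$

*The bound is approached by episodic MDPs with a uniform target and rewards in $\{-1,0,1\}$.*

The obstacle is that a critic cannot tell whether variance comes from the agent or from the environment. Suppose a random payment of $\pm1$ is reached with probability $\varepsilon$. In state $X$ it is reached by a rare action, and in state $Y$ by a rare transition. Ignoring discounting, both states have on-policy variance $\varepsilon$, but their optimal variances are $\varepsilon^2$ and $\varepsilon$.

Now add an earlier state where a fraction $\alpha\gg\sqrt\varepsilon$ of the actions lead to $Y$ and the rest to $X$. If $X$ and $Y$ have the same on-policy traces, one round cannot find those actions. It leaves variance about $\alpha\varepsilon$, while the optimum is about $\alpha^2\varepsilon$. The proof makes the traces identical by using random keys, and nests the obstacle $k$ times.

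**Corollary 1.** *For $\kappa>1$ and $k\ge1$:*

1. *$\mathcal R_1(\kappa)=\psi(\kappa)$, and $\mu_1$ guarantees this factor.*
2. *$\frac1{16}\kappa^{2^{-k}}\le\mathcal R_k(\kappa)\le\kappa^{2^{-k}}$.*
3. *$\psi^{k+2}(\kappa)\le\mathcal R_k(\kappa)\le\psi^k(\kappa)$. Hence $\mu_{k+2}$ meets every guarantee that $k$ rounds can give.*
4. *For $\kappa\ge2$ and $0<\varepsilon\le1/2$, the least $k$ with $\mathcal R_k(\kappa)\le1+\varepsilon$ is $\log_2\log_2\kappa+\log_2\log_2(1/\varepsilon)+O(1)$, with an absolute constant.*

For example, take $\kappa=10^6$. No one-round design guarantees a factor below 500, and no two-round design guarantees a factor below 6. Four repetitions of (2) guarantee 1.1.

The instances in Theorem 2 have many actions. The obstacle persists with two.

**Theorem 3 (Two actions).** *Let $H\ge16$ and $k\ge1$. Consider MDPs with two actions and a uniform target that reach an absorbing zero-reward state within $H$ steps. All of them satisfy $V_{\mu_k}\le2^{H/2^k}V_*$. In one of them, every $k$-round policy has*

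$$V_\mu(s)\ge2^{\,H/2^{k+2}-5}\,V_*(s)>0$$

*at some state $s$.*

**Remark 1 (Changing the baseline does not help).** In our hard instances, $q_\pi$ vanishes except at the two states that pay $\pm1$. For $\lambda=1$, the doubly robust estimator with exact $q_\pi$ (Jiang and Li 2016) therefore equals $G$. PDIS equals $G$ times one more importance ratio, whose best value is 1. So the lower bounds hold for both estimators.

**Remark 2 (The original rule).** Lemma 1(b,c) and the proof of Theorem 1 use only $b\ge0$. If rewards are nonnegative, we may take $b=2rq_\pi-r^2$ and $\beta=\gamma^2$. Expanding the square shows that the resulting cost of a covering policy is the second moment of PDIS, and then $\mu_1=\hat\mu$. So, for nonnegative rewards, the PDIS second moment under $\hat\mu$ is at most the geometric mean of the on-policy and optimal second moments.

## 5 Conclusion

With exact critics and no truncation, the one-step design removes at least half of the logarithmic gap to the optimal variance. No other one-round design has a better guarantee in terms of $\kappa$. Further worst-case progress needs nested evaluations or access to state identities, and plain repetition is within two rounds of optimal.

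We have not determined $\mathcal R_k$ exactly for $k\ge2$. Our analysis also does not cover sampling error, truncated ratios or a changing target policy.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

(a) Fix a history ending in $S_t$ that has positive probability under $\mu$. If $\mu$ omits an action there, finiteness of (1) forces $\Delta_t=0$ almost surely after that action. Hence

$$\mathbb E_\mu[\rho_t\Delta_t\mid\text{history}]=\mathbb E_\pi[\Delta_t\mid S_t]=0 .$$

So the terms of the series defining $G$ are martingale differences. A change of measure gives $\mathbb E_\mu[\rho_{0:t}^2\Delta_t^2]=\mathbb E_\pi[\rho_{0:t}\Delta_t^2]$. The series therefore converges in $L^2$, with mean zero and variance $V_\mu(s)$.

(b) The first $n$ terms of (1) sum to $T_\mu^n0$. Monotone convergence gives $V_\mu=T_\mu V_\mu$. If $W\ge0$ and $T_\mu W\le W$, then $T_\mu^n0\le W$ for every $n$.

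(c) For any $\mu$, the first $n$ terms of (1) sum to at least $T^n0$. This follows by induction on $n$, conditioning on the first transition. Hence the increasing limit $L=\lim_nT^n0$ satisfies $L\le V_*\le V_\pi<\infty$. By continuity, $TL=L$. The greedy policy for $L$ satisfies $T_\mu L=L$, so (b) gives $V_*\le L$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $\mu$ be stationary with $W=V_\mu$ finite, and let $\mu'$ be greedy for $W$. Suppose $\eta\in[0,1]$ and $\eta^2W\le V_*$. Then*

$$V_{\mu'}\le f(W,V_*),\qquad\text{where}\quad f(x,y)=\frac{2\sqrt{xy}-\eta x}{2-\eta}.$$

*Proof.* Put $F=f(W,V_*)$, which is nonnegative because $\sqrt{WV_*}\ge\eta W$. By Lemma 1(b), it suffices to show that $T_{\mu'}F\le F$.

Write $u=u_W$ and $u_*=u_{V_*}$. Cauchy–Schwarz gives

$$b(s,a)+\beta\sum_{s'}p(s'|s,a)\sqrt{W(s')V_*(s')}\le\sqrt{u(s,a)\,u_*(s,a)}.$$

Since $b=(2b-\eta b)/(2-\eta)$, it follows that $0\le u_F\le f(u,u_*)$. In particular, $u_F=0$ wherever $u=0$.

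Fix a state and let $Z=\sqrt{TW}$. If $Z=0$, then $T_{\mu'}F=0\le F$. Otherwise $\pi^2/\mu'=Z\pi/\sqrt u$ on the actions with $u>0$, so

$$T_{\mu'}F\le\frac{Z}{2-\eta}\sum_{a:\,u>0}\pi\,\big(2\sqrt{u_*}-\eta\sqrt u\big)\le\frac{2Z\sqrt{V_*}-\eta Z^2}{2-\eta}=f(TW,V_*).$$

Here we used $\sum_a\pi\sqrt{u_*}=\sqrt{V_*}$, from Lemma 1(c). Finally, $TW\le T_\mu W=W$, and $f(\cdot,y)$ is nondecreasing on $\{x\ge0:\eta^2x\le y\}$. Hence $f(TW,V_*)\le F$. ∎

Taking $\eta=0$ gives $V_{\mu_{k+1}}\le\sqrt{V_{\mu_k}V_*}$. Induction proves finiteness and the first claim of the theorem.

If $V_{\mu_k}\le\theta V_*$ with $\theta\ge1$, take $\eta=\theta^{-1/2}$. Since $2\sqrt{xy}-\eta x\le y/\eta$, we obtain

$$V_{\mu_{k+1}}\le\frac{V_*}{\eta(2-\eta)}=\psi(\theta)V_* .$$

Induction proves the second claim. ∎

### A.3 The Hard Instances

Fix $k\ge1$. The actions are $\mathbb Z_N$ and $\pi$ is uniform. An instance has *stages* $h=1,\dots,m$, which the process visits in decreasing order. Stage $h$ has

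- a *level* $\ell_h\in\{1,\dots,k+1\}$,
- a *length* $n_h\ge1$, and
- a *marked set* $D_h\subset\mathbb Z_N^{n_h}$ of density $\alpha_h\in(0,1)$.

The states of stage $h$ are the tuples $(h,i,z,w)$. Here $i\in\{-1,0,\dots,k+1\}$ is the *type*. The *key* $z\in\mathbb Z_N^{n_h}$ is drawn uniformly on entering the stage. The word $w$ lists the actions played so far in the stage and has length less than $n_h$. *Entry states* are those with $w$ empty.

When the $n_h$-th action completes $w$, the stage may *fire*:

- If $i\ge\ell_h$, the stage is *controlled*. It fires exactly when $w+z\in D_h$.
- If $i<\ell_h$, it fires with probability $\alpha_h$, independently of everything else.

The process then enters stage $h-1$ with type

$$i'=\begin{cases}\min(i,\ell_h-2)&\text{if the stage fired,}\\ i&\text{otherwise.}\end{cases}$$

Stage 0 consists of one entry state $(0,i)$ for each type. From $(0,-1)$, every action leads to an absorbing state $\bot$. From $(0,i)$ with $i\ge0$, every action leads to $s_+$ or $s_-$ with equal probability. Every action at $s_\pm$ pays $\pm1$ and leads to $\bot$. All other rewards are zero.

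Thus $v_\pi(s_\pm)=\pm1$, and $v_\pi=0$ elsewhere. The only nonzero TD error is $\pm\gamma$, on leaving $(0,i)$ with $i\ge0$.

### A.4 Auxiliary Lemmas

For $j\ge0$, the *$j$-label* of $(h,i,z,w)$ is $(h,\min(i,j),w)$, with the key $z$ appended if $\ell_h\le\min(i,j)$. The $j$-label of $(0,i)$ is $(0,\min(i,j))$. The states $s_\pm$ and $\bot$ are their own labels. The *$j$-labelled trajectory* is the sequence of $j$-labels, actions and rewards.

**Lemma 3 (Indistinguishability).** *For every $j\ge0$:*

*(a) On entering stage $h$ with type $i$ and a uniform key, the law of the $j$-labelled trajectory under $\pi$ depends only on $h$ and $\min(i,j)$.*

*(b) States with the same $j$-label are $\sim_j$-equivalent.*

*Proof.* (a) We use induction on $h$. The case $h=0$ holds because $\min(i,j)$ determines whether $i\ge0$. For $h\ge1$, put $c=\min(i,j)$.

If $\ell_h\le c$, the stage is controlled and the labels show the key. The key and the completed word are independent and uniform, and they determine firing by a rule that does not involve $i$.

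If $\ell_h>c$, the labels do not show the key. Given the completed word, the stage fires with probability $\alpha_h$. This holds by definition if the stage is uncontrolled, and because $w+z$ is uniform if it is controlled.

In both cases, $\min(i',j)$ equals $\min(c,\ell_h-2)$ if the stage fires and $c$ otherwise. The induction hypothesis applies to the rest of the trajectory.

(b) We use induction on $j$. For $j=0$, the policy $\pi$ is uniform and the label determines $v_\pi$.

Now take two states with the same $(j+1)$-label. They have the same $j$-label, so they are $\sim_j$-equivalent. By the induction hypothesis, the $j$-trace is a function of the $j$-labelled trajectory. It therefore suffices to show that the law of that trajectory, given the first action, is determined by the $(j+1)$-label. This is immediate in stage 0 and at $s_\pm$ and $\bot$.

Consider a state $(h,i,z,w)$. The remaining $j$-labels in its stage are determined by its $j$-label and the actions. By (a), we need only show that the law of $\min(i',j)$, given the completed word, is determined by the $(j+1)$-label. Put $c=\min(i,j+1)$. There are three cases.

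- If $\ell_h\le c$, the stage is controlled and the $(j+1)$-label contains $z$. So the completed word determines whether the stage fires.
- If $c<\ell_h\le j+1$, then $i=c<\ell_h$. The stage fires with probability $\alpha_h$, whatever the key and the word.
- If $\ell_h\ge j+2$, then $\min(i',j)=\min(c,j)$ whether or not the stage fires.

In the first two cases, $\min(i',j)$ equals $\min(c,j,\ell_h-2)$ after firing and $\min(c,j)$ otherwise. This proves the claim. ∎

Next define numbers $x_i(h)$. Set $x_{-1}(0)=0$ and $x_i(0)=1$ for $i\ge0$. Writing $\ell=\ell_h$, $\alpha=\alpha_h$ and $x_i=x_i(h-1)$, set

$$x_i(h)=\begin{cases}x_i& i\le\ell-2,\\[2pt] (1-\alpha)x_{\ell-1}+\alpha x_{\ell-2}& i=\ell-1,\\[2pt] \big((1-\alpha)\sqrt{x_i}+\alpha\sqrt{x_{\ell-2}}\big)^2& i\ge\ell.\end{cases} \tag{3}$$

Note that $x_{-1}(h)=0$, and $x_i(h)>0$ for $i\ge0$. Let $\sigma_h=\gamma^2\beta^{\,n_1+\dots+n_h}$.

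**Lemma 4 (Variances).** *At an entry state of stage $h$ with type $i\ge0$, we have $V_*=\sigma_hx_i(h)$ and $V_\pi=\sigma_hx_0(h)$. Both vanish for type $-1$. For every $k$-round policy $\mu$, some entry state of stage $m$ with type $k+1$ satisfies*

$$V_\mu\ge\frac{x_k(m)}{x_{k+1}(m)}\,V_* .$$

*Proof.* We apply $V_*=TV_*$ and induction on $h$. The case $h=0$ follows from the TD errors found in Section A.3, and $b=0$ in all other stages.

In a controlled stage, each step averages $\sqrt{V_*}$ over the actions and multiplies by $\sqrt\beta$. Whatever the key, a fraction $\alpha_h$ of the words fire. This gives the last line of (3). In an uncontrolled stage, all actions have the same $u_{V_*}$, so $V_*$ itself is averaged over the firing event. This gives the first two lines.

Under $\pi$, every stage fires with probability $\alpha_h$, whatever its key. Only firing at level 1 changes a nonnegative type to $-1$. Hence, for $i\ge0$,

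$$V_\pi=\sigma_h\prod_{h'\le h:\ \ell_{h'}=1}(1-\alpha_{h'})=\sigma_hx_0(h).$$

For a $k$-round policy, $\rho_{0:t}$ and $\Delta_t$ are functions of the $k$-trace. So (1) is the mean under $\pi$ of a fixed function of the $k$-trace. By Lemma 3, the $k$-trace has the same law on entering stage $m$ with type $k+1$ as with type $k$. The average of $V_\mu$ over keys is therefore the same for both types. For type $k$ it is at least $\sigma_mx_k(m)$, by the definition of $V_*$. So some key for type $k+1$ has $V_\mu\ge\sigma_mx_k(m)$. ∎

We build instances by appending stages in increasing order of $h$. Suppose all stages so far have level at most $j$, where $1\le j\le k$. Then (3) gives $x_j=\dots=x_{k+1}$. Let $\theta=x_{j-1}/x_j$. Appending a stage of level $j+1$ and density $\alpha$ produces the new ratio

$$\frac{x_j}{x_{j+1}}=g(\theta,\alpha):=\frac{1-\alpha+\alpha\theta}{(1-\alpha+\alpha\sqrt\theta)^2}. \tag{4}$$

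Substitution shows that $g\big(\theta,1/(1+\sqrt\theta)\big)=\phi(\theta)$.

### A.5 Proof of Theorem 2

Since $\mathcal R_k$ is nondecreasing and $\phi,\psi$ are continuous, we may assume that $K=\sqrt\kappa>1$ is rational. All stages will have length one and rational density, and $N$ is a common denominator of the densities. Every state of a stage is then an entry state.

Put $y_i=x_i/x_0$. By Lemma 4, the condition $V_\pi\le\kappa V_*$ holds provided $y_i\ge1/\kappa$ for all $i\ge0$ at every stage. By (3), a stage of level 1 multiplies each $y_i$ with $i\ge1$ by $1-\alpha$. A stage of level 2 acts by

$$y_1\mapsto(1-\alpha)y_1+\alpha,\qquad \sqrt{y_i}\mapsto(1-\alpha)\sqrt{y_i}+\alpha\quad(i\ge2).$$

**Step 1: the first round.** Begin with a stage of level 1 and density $1-1/\kappa$, so that $y_i=1/\kappa$ for all $i\ge1$. Fix a rational $\alpha\in(0,1)$ and let $\tau=1/(1+\alpha(K-1))$. Append $M$ pairs of stages. Each pair is a stage of level 2 and density $\alpha$, then a stage of level 1 and density $1-\tau^2$.

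For $i\ge2$, the first stage of a pair raises $\sqrt{y_i}$ from $1/K$ to $1/(\tau K)$, and the second returns it to $1/K$. Convexity of the square shows that $y_1\ge y_2$ throughout. So every $y_i$ stays at least $1/\kappa$.

Each pair acts on $y_1$ by the contraction $y\mapsto\tau^2((1-\alpha)y+\alpha)$. Its fixed point is

$$\frac{\alpha}{(1+\alpha(K-1))^2-1+\alpha}=\frac1{2K-1+\alpha(K-1)^2}.$$

Let $M\to\infty$ and then $\alpha\to0$. The ratio $x_1/x_2=\kappa y_1$ tends to $K^2/(2K-1)=\psi(\kappa)$.

**Step 2: later rounds.** For $j=2,\dots,k$, append one stage of level $j+1$. Take its density to be a rational approximation of $1/(1+\sqrt\theta)$, where $\theta$ is the current value of $x_{j-1}/x_j$.

These stages leave $x_0$ unchanged. They replace each $x_i$ with $i\ge0$ by a number lying between two previous values with nonnegative indices. So they preserve $y_i\ge1/\kappa$.

By (4) and continuity, the final ratio $x_k/x_{k+1}$ can be made arbitrarily close to $\phi^{k-1}(\psi(\kappa))$. Lemma 4 completes the proof. ∎

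### A.6 Proof of Corollary 1

Since $\mu_k$ is a $k$-round policy, Theorem 1 gives $\mathcal R_k\le\psi^k$. With $K=\sqrt\kappa$,

$$\psi(\kappa)-1=\frac{(K-1)^2}{2K-1},\qquad\phi(\kappa)-1=\frac{(K-1)^2}{4K}. \tag{5}$$

Thus $\phi\le\psi$, and Theorem 2 gives $\phi^k\le\mathcal R_k$.

*Part 1.* The bounds of Theorems 1 and 2 coincide at $k=1$.

*Part 2.* Iterate the inequalities $\psi(\kappa)\le\sqrt\kappa$ and $16\,\phi(\kappa)\ge\sqrt{16\kappa}$.

*Part 3.* We claim that $\psi(\kappa^{1/4})\le\phi(\kappa)^{1/4}$. Put $t=\kappa^{1/8}\ge1$. After squaring, the claim becomes $2t^6\le(1+t^4)(2t-1)^2$. This holds because

$$(1+t^4)(2t-1)^2-2t^6=(t-1)^3(2t^3+2t^2+t-1)\ge0 .$$

Now use $\psi^2(\kappa)\le\kappa^{1/4}$, monotonicity of $\psi$, and the claim $k$ times:

$$\psi^{k+2}(\kappa)\le\psi^k(\kappa^{1/4})\le\big(\phi^k(\kappa)\big)^{1/4}\le\phi^k(\kappa)\le\mathcal R_k(\kappa).$$

*Part 4.* For $0\le y\le1$, (5) gives

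$$y^2/33\le\phi(1+y)-1\le\psi(1+y)-1\le y^2/4 .$$

After $\lceil\log_2\log_2\kappa\rceil$ iterations, $\psi$ has reduced $\kappa$ to at most 2. After $j$ more, the excess over 1 is at most $4^{1-2^j}$. This proves the upper bound.

For the lower bound, let $a=\max(0,\lfloor\log_2\log_2\kappa-\log_25\rfloor)$. The estimate in Part 2 gives $\phi^a(\kappa)\ge2$, so fewer than $a$ rounds do not suffice. Moreover, $\phi^{a+j}(\kappa)-1\ge33^{1-2^j}$. This is at most $\varepsilon$ only if $j\ge\log_2\log_2(1/\varepsilon)-\log_2\log_233$. ∎

### A.7 Proof of Theorem 3

Every behaviour policy has $\rho_t\ge1/2$, and $\Delta_t=0$ for $t\ge H$. So (1) gives $V_\pi\le2^HV_*$, and Theorem 1 gives the upper bound.

For the lower bound we may assume $k\le\log_2H$, since otherwise the stated factor is below 1. Take $N=2$ and $n=\lfloor H/4\rfloor$. Stage 1 has level 1 and length $n$, and all words but one are marked. Then $\theta_0:=x_0/x_1=2^n$.

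For $j=1,\dots,k$, append a stage of level $j+1$ with one marked word and length $\lceil\log_2\sqrt{\theta_{j-1}}\,\rceil$. Let $\theta_j$ be the resulting ratio $x_j/x_{j+1}$. The density $\alpha$ of this stage satisfies $\xi:=\alpha\sqrt{\theta_{j-1}}\in(1/2,1]$. By (4),

$$\tfrac29\sqrt{\theta_{j-1}}\le\frac{\xi}{(1+\xi)^2}\sqrt{\theta_{j-1}}\le\theta_j\le\sqrt{\theta_{j-1}} .$$

Strict convexity in (4) gives $\theta_j>1$, so all lengths are positive.

The upper estimate shows that stage $j+1$ has length at most $n2^{-j}+1$. Including the two final steps, an episode lasts at most

$$2n+k+2\le H/2+\log_2H+2\le H$$

steps. The lower estimate gives

$$\theta_k\ge\tfrac4{81}\,2^{n/2^k}\ge\tfrac{4}{81\sqrt2}\,2^{H/2^{k+2}}\ge2^{\,H/2^{k+2}-5}.$$

Lemma 4 completes the proof. ∎
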